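# Signed Budget Uncertainty with Overlapping Aggregates: Compact Robust Counterparts and Lower Bounds

Claude

*Autonomous unpublished manuscript*

A signed budget uncertainty set bounds each uncertain coefficient and the sums of the coefficients over $K$ given sets. When these sets are laminar and the uncertainty-affected variables are binary, there is a known robust counterpart whose size is independent of the number of coefficients. We keep binary variables and remove laminarity. Suppose that the incidence matrix of the sets has rank $r$ and $T$ distinct nonzero columns. If it is totally equimodular, as for two crossing hierarchies or overlapping time windows, we give an exact counterpart with $r\le K$ integer variables and $K+T$ additional constraints. A problem with one such uncertain constraint can also be solved through $2^r$ nominal problems. For laminar sets, our counterpart needs at most half the constraints of the known one. For arbitrary sets, we give an exact counterpart with $O(K^2\log 2K)$ binary variables and $O(TK^2\log 2K)$ constraints. We then consider all exact counterparts whose size and integer ranges stay bounded as the number of coefficients grows. For every incidence pattern, they need $r$ integer variables and $T$ constraints in the worst case, and some patterns need $\Omega(K^2)$ integer variables. For variables in $\{0,1,2\}$, such counterparts can fail to exist even when $K=1$.

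*Key words:* Robust Optimization, Signed Budget Uncertainty, Mixed-Integer Optimization, Totally Equimodular Matrices

---

## 1. Introduction

In robust optimization, the shape of the uncertainty set determines the size of the robust counterpart (RC). For the budget set of Bertsimas and Sim (2004), and for other sets obtained by cutting a box with linear inequalities, duality introduces a variable and a constraint for every uncertain coefficient. When the available information concerns a few totals of many coefficients, one would like the size of the RC to depend only on how these totals are organized.

The totals often overlap. Demand may be forecast both by region and by product category, or over time windows that share some periods. The corresponding index sets are then not laminar: two of them can intersect without being nested.

The closest earlier work treats laminar families. Kerkkamp (2014) considers one aggregate bound in a covering problem, and Gounaris et al. (2013) use related sets in vehicle routing. For objective uncertainty, Goerigk and Lendl (2021) reduce the robust problem to $2^K$ nominal problems when the $K$ sets form a partition, and Yaman (2023) does so for laminar families. Bertsimas, de Moor, den Hertog, and Donnini (2026) treat constraint uncertainty with binary uncertainty-affected variables. Their main result, Theorem 2, gives an RC for laminar families with $2K-K_L$ binary variables, $2K-K_L$ continuous variables, and $4K-2K_L$ constraints, where $K_L$ is the number of top-level sets. They also extend the reduction to $2^K$ nominal problems. They ask which overlapping families admit compact RCs, and whether the variables must be binary. For a fixed number of general knapsack constraints, Poss (2018) enumerates dual solutions, following Bertsimas and Sim (2003). In that generality, the number of nominal problems grows with the number of coefficients.

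We address both questions. Call a maximal group of coefficients lying in exactly the same aggregate sets an *atom*, disregarding coefficients that lie in no set. Let $T$ be the number of atoms, and let $r\le K$ be the rank of the set–atom incidence matrix $\mathbf M$. Our contributions are as follows. The first four concern binary uncertainty-affected variables.

- If $\mathbf M$ is totally equimodular, and in particular if it is totally unimodular, we give an exact RC with $r$ integer variables and $K+T$ additional constraints. This formulation is exact for all data only if $\mathbf M$ is totally equimodular. For laminar families it has $T\le K$ binary variables and at most half the constraints of Bertsimas et al. (2026).
- For the same class, a problem with one uncertainty-affected constraint can be solved through $2^r$ nominal problems. Overlap within this class therefore does not increase the laminar bound $2^K$.
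- For every family, we give an exact RC whose size is independent of the number of coefficients.
- For every $\mathbf M$, exact RCs of bounded size and bounded integer range need $r$ integer variables and $T$ constraints in the worst case. Some families need $\Omega(K^2)$ integer variables. If each set has an index of its own, then $K$ integer variables always suffice if and only if $\mathbf M$ is totally unimodular.
- For variables in $\{0,1,2\}$, such RCs can fail to exist with a single aggregate set.

Several tools come from elsewhere. Totally equimodular matrices and their connection with dual integrality are due to Chervet et al. (2021), building on Heller (1957). The parity step in our lower bound is the midpoint argument of Lubin et al. (2022). Our rounding lemma uses the separation of large and small weights familiar from the analysis of threshold functions (e.g., Servedio 2007). Cevallos et al. (2018) prove lower bounds on the number of integer variables for other combinatorial problems.

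*Outline* Section 2 introduces the model. Section 3 treats totally equimodular families. Section 4 treats arbitrary families and gives the lower bounds. Section 5 concludes. The proofs are in the appendices.

*Notation* We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $\mathbf e_i$ for a unit vector. The submatrix of $\mathbf M$ with rows $\mathcal R$ and columns $\mathcal B$ is $\mathbf M_{\mathcal R,\mathcal B}$. A dot in place of an index set selects all rows or columns.

## 2. Robust Mixed-Integer Optimization with Overlapping Signed Budget Uncertainty Sets

Robust feasibility can be imposed one constraint at a time. We therefore consider a mixed-integer linear problem containing the constraint

$$\mathbf a^\top\mathbf x+\mathbf b^\top\mathbf y\le\beta\qquad\forall\,\mathbf a\in\mathcal U,\tag{1}$$

where $\mathbf x\in\{0,1\}^n$, the vector $\mathbf y$ collects the remaining variables, and $\mathbf b$ and $\beta$ are certain. A *nominal problem* replaces (1) by one deterministic inequality of the same form.

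### 2.1. Overlapping Signed Budget Uncertainty Sets

Let $\mathcal P_1,\dots,\mathcal P_K$ be distinct nonempty subsets of $[n]$, and let

$$\mathcal U=\Big\{\mathbf a\ \Big|\ a_j\in[a_j^-,a_j^+],\ j\in[n],\quad \sum_{j\in\mathcal P_k}(a_j-a_j^-)\in[l_k,u_k],\ k\in[K]\Big\}.$$

Measuring the aggregates from $\mathbf a^-$ only shifts their bounds. We assume that all bounds are finite and that $\mathcal U\ne\emptyset$. Redundant bounds need not be tightened.

Let $\mathcal A_1,\dots,\mathcal A_T$ be the atoms, and let $\mathcal A_0$ contain the indices in no aggregate set. The *atom matrix* $\mathbf M\in\{0,1\}^{K\times T}$ has $M_{kt}=1$ if and only if $\mathcal A_t\subseteq\mathcal P_k$. Its columns $\mathbf m_1,\dots,\mathbf m_T$ are distinct and nonzero, and its rank is $r$. With $\delta_j=a_j^+-a_j^-$, define

$$D_t=\sum_{j\in\mathcal A_t}\delta_j,\qquad W_t(\mathbf x)=\sum_{j\in\mathcal A_t}\delta_jx_j,\qquad f_0(\mathbf x)=(\mathbf a^-)^\top\mathbf x+\sum_{j\in\mathcal A_0}\delta_jx_j .$$

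We denote the worst-case value by $f(\mathbf x)=\max_{\mathbf a\in\mathcal U}\mathbf a^\top\mathbf x$.

### 2.2. Worst-Case Value

Let $\chi(s)=\min\{1,\max\{0,1-s\}\}$. For $\boldsymbol\lambda\in\mathbb R^K$ and $\mathbf 0\le\mathbf W\le\mathbf D$, put

$$h(\boldsymbol\lambda)=\sum_{k\in[K]}\max\{l_k\lambda_k,u_k\lambda_k\}=\mathbf u^\top\boldsymbol\lambda+\sum_{k\in[K]}(u_k-l_k)\max\{0,-\lambda_k\},$$

$$\varphi_t(s,W_t)=\max\{0,\ (1-s)W_t,\ W_t-sD_t\}=D_t\max\{0,-s\}+\chi(s)W_t,\tag{2}$$

$$L(\boldsymbol\lambda,\mathbf W)=h(\boldsymbol\lambda)+\sum_{t\in[T]}\varphi_t(\mathbf m_t^\top\boldsymbol\lambda,W_t),\qquad F(\mathbf W)=\min_{\boldsymbol\lambda}L(\boldsymbol\lambda,\mathbf W).$$

The function $L$ is affine in $\mathbf W$. It is convex and piecewise linear in $\boldsymbol\lambda$, with breakpoints on the hyperplanes

$$\lambda_k=0,\qquad \mathbf m_t^\top\boldsymbol\lambda=0,\qquad \mathbf m_t^\top\boldsymbol\lambda=1.\tag{3}$$

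A *vertex* is a point satisfying $K$ linearly independent equations from (3). To break ties among minimizers of $L$, let $\boldsymbol\lambda(\mathbf W)$ be the lexicographic minimizer of

$$\Psi(\boldsymbol\lambda,\mathbf W)=\big(L(\boldsymbol\lambda,\mathbf W),\ \|\boldsymbol\lambda\|_1,\ \lambda_1,\dots,\lambda_K\big).$$

It can be computed by $K+2$ linear programs, each with $O(K+T)$ variables and constraints.

**LEMMA 1.** *For $\mathbf 0\le\mathbf W\le\mathbf D$, the point $\boldsymbol\lambda(\mathbf W)$ exists and is a vertex, and $0\le F(\mathbf W)\le\mathbf 1^\top\mathbf D$. For $\mathbf x\in\{0,1\}^n$,*

$$f(\mathbf x)=f_0(\mathbf x)+F(\mathbf W(\mathbf x)).$$

*Proof* See Appendix A. □

## 3. Robust Mixed-Integer Optimization with Totally Equimodular Families

### 3.1. Totally Equimodular Families

A matrix is *totally equimodular* if, for each set of linearly independent rows, all nonzero maximal minors on those rows have the same absolute value (Chervet et al. 2021). Every totally unimodular matrix has this property. The class thus includes laminar families, unions of two laminar families, and families of intervals in a linear order (Schrijver 1986, 2003). It also includes every family in which each set is a union of two atoms, because edge–vertex incidence matrices of graphs are totally equimodular (Chervet et al. 2023).

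### 3.2. Compact Robust Counterpart

The standard RC has one dual constraint per coefficient. We add up the dual constraints within each atom, with weights $\delta_j$, and impose integrality on the multipliers:

$$\begin{aligned}
&f_0(\mathbf x)+\mathbf u^\top\boldsymbol\lambda+(\mathbf u-\mathbf l)^\top\mathbf v+\mathbf 1^\top\mathbf w+\mathbf b^\top\mathbf y\le\beta,\\
&w_t\ge W_t(\mathbf x)-D_t\,\mathbf m_t^\top\boldsymbol\lambda,&&t\in[T],\\
&v_k\ge-\lambda_k,&&k\in[K],\\
&\mathbf v,\mathbf w\ge\mathbf 0,\qquad \boldsymbol\lambda\in\mathbb R^K,\qquad \mathbf M^\top\boldsymbol\lambda\in\mathbb Z^T .
\end{aligned}\tag{4}$$

Integrality compensates for the summation, because the bilinear term $(1-s)W_t$ in (2) is redundant when $s$ is an integer.

**THEOREM 1.** *Let $\mathbf x\in\{0,1\}^n$.*

*(a) For every family, feasibility of (4) implies (1).*

*(b) If $\mathbf M$ is totally equimodular, then (1) holds if and only if (4) is feasible. For any column basis $\mathcal B$ of $\mathbf M$, the last condition in (4) can be replaced by*

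$$\mathbf m_t^\top\boldsymbol\lambda\in\{-r,\dots,r\},\qquad t\in\mathcal B .$$

*(c) If $\mathbf M$ is not totally equimodular, there is an instance with atom matrix $\mathbf M$ in which (4) excludes a point satisfying (1).*

*Proof* See Appendix B.2. □

In (b), we can use the $r$ quantities $\mathbf m_t^\top\boldsymbol\lambda$, $t\in\mathcal B$, as $r$ of the $K$ coordinates of $\boldsymbol\lambda$. The RC then has $r$ integer variables, $2K+T-r$ continuous variables, and $K+T$ additional constraints. In this section, bounds on single variables are not counted as constraints.

The formulation simplifies for a laminar family. Let $\mathcal K_0$ index its maximal sets. For $k\notin\mathcal K_0$, let $\mathrm{pa}(k)$ index the smallest set strictly containing $\mathcal P_k$. For $k\in\mathcal K_0$, we use the convention $\pi_{\mathrm{pa}(k)}=0$. Let $k(t)$ index the smallest set containing $\mathcal A_t$.

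**COROLLARY 1.** *For a laminar family, $r=T\le K$, and for binary $\mathbf x$ constraint (1) is equivalent to the feasibility of*

$$\begin{aligned}
&f_0(\mathbf x)+\sum_{k\in[K]}u_k(\pi_k-\pi_{\mathrm{pa}(k)})+\sum_{k\notin\mathcal K_0}(u_k-l_k)v_k+\mathbf 1^\top\mathbf w+\mathbf b^\top\mathbf y\le\beta,\\
&w_t\ge W_t(\mathbf x)-D_t\pi_{k(t)},\qquad \pi_{k(t)}\in\{0,1\},\qquad t\in[T],\\
&v_k\ge\pi_{\mathrm{pa}(k)}-\pi_k,\qquad k\notin\mathcal K_0,\\
&\mathbf v,\mathbf w\ge\mathbf 0,\qquad\boldsymbol\pi\in[0,1]^K .
\end{aligned}$$

*This RC has $T$ binary variables, $2K-|\mathcal K_0|$ continuous variables, and $K+T-|\mathcal K_0|$ additional constraints.*

*Proof* See Appendix B.3. □

Since $|\mathcal K_0|\ge K_L$, the number of constraints is at most half of $4K-2K_L$.

**EXAMPLE 1.** Bertsimas et al. (2026, Example 1) divide a population into 110 provinces, 20 regions, and one country. Their RC has 261 binary variables, 261 continuous variables, and 522 constraints. Corollary 1 gives 110 binary variables, 261 continuous variables, and 240 constraints.

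### 3.3. Solution through Nominal Problems

By Lemma 1, it suffices to solve one nominal problem per vertex. Overlap can create more than $2^K$ vertices. For example, the sets $\{1,2\}$ and $\{2,3\}$ give the six vertices

$$(0,0),\quad(1,0),\quad(0,1),\quad(1,1),\quad(1,-1),\quad(-1,1).$$

We show that, once the bounds of $\mathcal U$ are fixed, at most $2^r$ vertices are needed, and that they can be listed directly.

Fix a column basis $\mathcal B$ and write $\mathbf M=\mathbf M_{\cdot,\mathcal B}\mathbf C$. If $\mathbf M$ is totally equimodular, then $\mathbf C$ is integral (Lemma 2). For $\boldsymbol\sigma\in\{0,1\}^{\mathcal B}$, define

$$W^{\boldsymbol\sigma}_t=\begin{cases}D_t,&\text{if }(\mathbf C^\top\boldsymbol\sigma)_t\text{ is odd},\\0,&\text{otherwise},\end{cases}\qquad\qquad\boldsymbol\lambda^{\boldsymbol\sigma}=\boldsymbol\lambda(\mathbf W^{\boldsymbol\sigma}).$$

**THEOREM 2.** *If $\mathbf M$ is totally equimodular, then for every $\mathbf x\in\{0,1\}^n$,*

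$$f(\mathbf x)=f_0(\mathbf x)+\min_{\boldsymbol\sigma\in\{0,1\}^{\mathcal B}}L(\boldsymbol\lambda^{\boldsymbol\sigma},\mathbf W(\mathbf x)).\tag{5}$$

*Consequently, a problem whose only uncertainty-affected constraint is (1) can be solved through $2^r$ nominal problems.*

*Proof* See Appendix B.4. □

The proof shows that the parity of $\mathbf M^\top\boldsymbol\lambda(\mathbf W)$ determines $\boldsymbol\lambda(\mathbf W)$. In the nominal problem for $\boldsymbol\sigma$, the coefficient of $x_j$ is $a_j^-$ if $j$ lies in an atom with $\mathbf m_t^\top\boldsymbol\lambda^{\boldsymbol\sigma}\ge1$, and $a_j^+$ otherwise. The right-hand side is $\beta-L(\boldsymbol\lambda^{\boldsymbol\sigma},\mathbf 0)$.

## 4. Robust Mixed-Integer Optimization with Arbitrary Families

### 4.1. Compact Robust Counterpart

For a general family, $\mathbf M^\top\boldsymbol\lambda$ may be fractional at a vertex. We then treat the denominator of the vertex as a variable.

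**THEOREM 3.** *For every family of $K$ sets with $T$ atoms and binary $\mathbf x$, constraint (1) has an exact mixed-binary linear RC with $O(K^2\log2K)$ additional binary variables and $O(TK^2\log2K)$ additional continuous variables and constraints.*

*Proof* See Appendix C.1. □

Enumerating vertices, in the manner of Poss (2018), gives at most $\binom{K+2T}{K}\le2^{K(K+2)}$ nominal problems for an arbitrary family.

### 4.2. Lower Bounds

The standard RC has no integer variables, so a lower bound on their number must also restrict the size. Consider a sequence of instances with a growing number of coefficients. A *compact RC* for the sequence assigns to each instance a linear system

$$\mathbf E\mathbf x+\tau\mathbf d+\mathbf Q\mathbf v+\mathbf S\boldsymbol\zeta\le\mathbf d_0,\qquad \mathbf v\text{ real},\qquad\boldsymbol\zeta\in\{-\Gamma,\dots,\Gamma\}^p,\tag{6}$$

with at most $\Gamma$ inequalities. The integers $p$ and $\Gamma$ are the same for all instances. For every binary $\mathbf x$ and every $\tau\in\mathbb R$, the system must be feasible if and only if $f(\mathbf x)\le\tau$. Here $\tau$ stands for $\beta-\mathbf b^\top\mathbf y$. The coefficients and the dimension of $\mathbf v$ are unrestricted, and the bounds defining the domain of $\mathbf x$ are not counted. For a fixed atom matrix, the RCs of Theorems 1(b) and 3 are compact in this sense.

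**THEOREM 4.** *Let $\mathbf M$ be any atom matrix. There are an integer $\nu\ge2^r$ and instances with atom matrix $\mathbf M$ and $N=1,2,\dots$ coefficients per atom such that the following hold.*

*(a) Every compact RC has at least $\log_2\nu$ integer variables.*

*(b) In every compact RC, at least $T$ inequalities contain $\mathbf x$ for all large $N$.*

*(c) For all large $N$, $f$ is not the minimum of fewer than $\nu$ affine functions on $\{0,1\}^n$.*

*If $\mathbf M$ contains all $K$ unit columns and is not totally unimodular, one can take $\nu>2^K$. If $\mathbf M$ contains all $2^K-1$ nonzero binary columns, one can take $\nu\ge2^{3\lfloor K/6\rfloor^2}$.*

*Proof* See Appendix C.4. □

For each totally equimodular $\mathbf M$, the $r$ integer variables of Theorem 1 and the $2^r$ terms in (5) are therefore optimal in the worst case. System (4) has at most $T+1$ inequalities containing $\mathbf x$, which is within one of the lower bound. For arbitrary families, the number of binary variables in Theorem 3 is optimal in the worst case up to a factor $O(\log 2K)$.

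**EXAMPLE 2.** Let the coefficients be classified by $K_1\ge2$ regions and $K_2\ge2$ categories, with every combination present, and bound each regional and each category total. Then $K=K_1+K_2$, $r=K-1$, and $T=K_1K_2$. It suffices to use $K-1$ integer variables, or $2^{K-1}$ nominal problems. However, a compact RC needs $K_1K_2$ constraints in the worst case. The $O(K)$ size available for laminar families is thus unattainable for two crossing partitions.

**COROLLARY 2.** *Suppose that each aggregate set contains an index lying in no other aggregate set. The following are equivalent:*

*(i) $\mathbf M$ is totally unimodular.*

*(ii) Every sequence of instances with atom matrix $\mathbf M$ has a compact RC with $K$ integer variables.*

*(iii) For every instance with atom matrix $\mathbf M$, $f$ is the minimum of at most $2^K$ affine functions on $\{0,1\}^n$.*

*Proof* The matrix $\mathbf M$ contains all unit columns, so $r=K$. Theorems 1 and 2 show that (i) implies (ii) and (iii). If (i) fails, Theorem 4 with $\nu>2^K$ shows that both fail. □

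Finally, the restriction to binary variables cannot be dropped. We define compact RCs for other domains of $\mathbf x$ in the same way.

**THEOREM 5.** *The sequence $\mathcal U_n=\{\mathbf a\in[-1,1]^n\mid\mathbf 1^\top\mathbf a=0\}$ has no compact RC for $\mathbf x\in\{0,1,2\}^n$, and hence none for $\mathbf x\in[0,2]^n$.*

*Proof* See Appendix C.5. □

## 5. Conclusions

With binary uncertainty-affected variables, every family of aggregate sets admits an RC whose size is independent of the number of coefficients. For totally equimodular families, the rank of the atom matrix gives the exact worst-case number of integer variables in a compact RC, and $2^r$ nominal problems suffice for one uncertain constraint.

Our results concern formulation size, and we have not tested solution times. Two theoretical questions also remain open. One is whether the lower bounds hold when integer ranges may grow with the number of coefficients. The other is whether every atom matrix that is not totally equimodular requires more than $r$ integer variables. Corollary 2 proves this when each set has an index of its own.

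## Appendix A: Proof of the Worst-Case Characterization

We prove Lemma 1. Fix a binary $\mathbf x$ and the totals $z_t=\sum_{j\in\mathcal A_t}(a_j-a_j^-)\in[0,D_t]$. The largest part of $z_t$ that can be placed on indices with $x_j=1$ is $\min\{W_t(\mathbf x),z_t\}$. The aggregate constraints involve only $\mathbf z$, and the coefficients in $\mathcal A_0$ can be set to their upper bounds. Hence $f(\mathbf x)-f_0(\mathbf x)$ is the value at $\mathbf W=\mathbf W(\mathbf x)$ of

$$\max\Big\{\sum_{t\in[T]}\min\{W_t,z_t\}\ \Big|\ \mathbf 0\le\mathbf z\le\mathbf D,\ \mathbf l\le\mathbf M\mathbf z\le\mathbf u\Big\}.\tag{7}$$

For every $\mathbf 0\le\mathbf W\le\mathbf D$, this problem is feasible and its value lies in $[0,\mathbf 1^\top\mathbf D]$. Write the aggregate constraints as $\mathbf M\mathbf z=\mathbf z'$ with $\mathbf l\le\mathbf z'\le\mathbf u$, and dualize the equation. By linear programming duality, (7) equals

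$$\min_{\boldsymbol\lambda}\Big\{h(\boldsymbol\lambda)+\sum_{t\in[T]}\max_{0\le z_t\le D_t}\big(\min\{W_t,z_t\}-z_t\,\mathbf m_t^\top\boldsymbol\lambda\big)\Big\},$$

and the minimum is attained. Each inner maximum is attained at $0$, $W_t$, or $D_t$, so it equals $\varphi_t(\mathbf m_t^\top\boldsymbol\lambda,W_t)$. Thus (7) equals $F(\mathbf W)$.

The minimizers of $L(\cdot,\mathbf W)$ of least $\ell_1$ norm form a nonempty compact set, so $\boldsymbol\lambda=\boldsymbol\lambda(\mathbf W)$ exists. Suppose that it is not a vertex. Then some direction $\boldsymbol\mu\ne\mathbf 0$ preserves all equations of (3) that hold at $\boldsymbol\lambda$. For small $\varepsilon>0$, the map $\Psi(\cdot,\mathbf W)$ is affine and nonconstant on the segment with endpoints $\boldsymbol\lambda\pm\varepsilon\boldsymbol\mu$. One endpoint has a lexicographically smaller value than $\boldsymbol\lambda$, a contradiction. □

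## Appendix B: Proofs for Totally Equimodular Families

### B.1. Auxiliary Results

Let $\boldsymbol\lambda\neq\mathbf 0$ be a vertex. Selecting $K$ independent equations from (3) gives sets $\mathcal R\subseteq[K]$ and $\mathcal B'\subseteq[T]$ of equal size such that

$$\mathbf M_{\mathcal R,\mathcal B'}\text{ is nonsingular},\qquad\lambda_k=0\ \ (k\notin\mathcal R),\qquad\mathbf m_t^\top\boldsymbol\lambda\in\{0,1\}\ \ (t\in\mathcal B').\tag{8}$$

The next lemma is a form of the known integrality of equimodular matrices (Heller 1957, Chervet et al. 2021).

**LEMMA 2.** *Let $\mathbf M$ be totally equimodular. Every vertex satisfies $\mathbf M^\top\boldsymbol\lambda\in\{-r,\dots,r\}^T$. For each column basis $\mathcal B$, the matrix $\mathbf C$ with $\mathbf M=\mathbf M_{\cdot,\mathcal B}\mathbf C$ has entries in $\{0,\pm1\}$.*

*Proof* If $\mathbf M_{\mathcal R,\mathcal B'}$ is nonsingular, Cramer's rule expresses each entry of $\mathbf C'=\mathbf M_{\mathcal R,\mathcal B'}^{-1}\mathbf M_{\mathcal R,\cdot}$, up to sign, as zero or a ratio of maximal minors of $\mathbf M_{\mathcal R,\cdot}$. The entries are therefore $0$ or $\pm1$. Under (8), the vector $\mathbf s=\mathbf M^\top\boldsymbol\lambda$ equals $(\mathbf C')^\top\mathbf s_{\mathcal B'}$, where $\mathbf s_{\mathcal B'}$ is binary and $|\mathcal B'|\le r$. This proves the first claim. For the second, take $\mathcal B'=\mathcal B$ and let $\mathcal R$ be a row basis, so that $\mathbf C'=\mathbf C$. □

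Now let $\mathbf M$ be arbitrary and let $\mathbf M_{\mathcal R,\mathcal B}$ be any nonsingular submatrix. Let $\mathbf c_t$ denote column $t$ of $\mathbf M_{\mathcal R,\mathcal B}^{-1}\mathbf M_{\mathcal R,\cdot}$. Vectors $\boldsymbol\lambda$ supported on $\mathcal R$ have coordinates $\boldsymbol\xi=(\mathbf m_t^\top\boldsymbol\lambda)_{t\in\mathcal B}$, and in these coordinates $\mathbf m_t^\top\boldsymbol\lambda=\mathbf c_t^\top\boldsymbol\xi$ for all $t$.

The hyperplanes $\mathbf c_t^\top\boldsymbol\xi=0$ and $\mathbf c_t^\top\boldsymbol\xi=1$, for $\mathbf c_t\neq\mathbf 0$, subdivide the cube $[0,1]^{\mathcal B}$ into polytopes. Let $\mathcal V(\mathcal R,\mathcal B)$ be the set of $\boldsymbol\lambda$ corresponding to their extreme points. It includes the $2^{|\mathcal B|}$ corners of the cube. The facets of the cube lie on these hyperplanes, so every member is a vertex in the sense of Section 2.2.

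**LEMMA 3.** *There are $\mathbf D>\mathbf 0$ and bounds $\mathbf l\le\mathbf M\mathbf D/2\le\mathbf u$ such that each $\boldsymbol\lambda\in\mathcal V(\mathcal R,\mathcal B)$ is the unique minimizer of $L(\cdot,\mathbf W)$ for some $\mathbf W$ with $0<W_t<D_t$ for all $t$.*

*Proof* Set $D_t=1$ for $t\in\mathcal B$ and $D_t=\varepsilon$ otherwise. For $k\in\mathcal R$, set $l_k=u_k=(\mathbf M\mathbf D)_k/2$. For $k\notin\mathcal R$, set $l_k=-1$ and $u_k=1+\mathbf 1^\top\mathbf D$.

Take $\boldsymbol\lambda\in\mathcal V(\mathcal R,\mathcal B)$ and let $\mathbf s=\mathbf M^\top\boldsymbol\lambda$. For $t\notin\mathcal B$, let $z_t=D_t$ if $s_t<0$, let $z_t=0$ if $s_t>1$, and let $z_t=D_t/2$ otherwise. Determine $\mathbf z_{\mathcal B}$ from $\mathbf M_{\mathcal R,\cdot}\mathbf z=\mathbf M_{\mathcal R,\cdot}\mathbf D/2$. As $\varepsilon\to0$, we have $\mathbf z_{\mathcal B}\to\mathbf 1/2$. There are finitely many $\boldsymbol\lambda$, so one small $\varepsilon>0$ ensures, for all of them, that $0<z_t<D_t$ whenever $0\le s_t\le1$.

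Choose $W_t\in(0,D_t)$ such that $W_t<z_t$ if $s_t=0$, $W_t=z_t$ if $0<s_t<1$, and $W_t>z_t$ if $s_t=1$. The function $\psi_t(s)=sz_t+\varphi_t(s,W_t)$ has slopes

$$z_t-D_t,\qquad z_t-W_t,\qquad z_t$$

on $(-\infty,0)$, $(0,1)$, and $(1,\infty)$, respectively. In every case $s_t$ minimizes $\psi_t$, and it is the only minimizer if $s_t\in\{0,1\}$. For any $\boldsymbol\mu\in\mathbb R^K$,

$$L(\boldsymbol\mu,\mathbf W)=\big[h(\boldsymbol\mu)-\boldsymbol\mu^\top\mathbf M\mathbf z\big]+\sum_{t\in[T]}\psi_t(\mathbf m_t^\top\boldsymbol\mu).$$

The bracket is nonnegative and vanishes exactly when $\boldsymbol\mu$ is supported on $\mathcal R$. Hence $\boldsymbol\lambda$ is a minimizer. Every minimizer $\boldsymbol\mu$ is supported on $\mathcal R$ and satisfies $\mathbf m_t^\top\boldsymbol\mu=s_t$ whenever $s_t\in\{0,1\}$. These conditions determine $\boldsymbol\lambda$. □

### B.2. Proof of Theorem 1

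For integer $s$ and $0\le W_t\le D_t$, we have

$$\varphi_t(s,W_t)=\max\{0,W_t-sD_t\}.$$

Indeed, both sides equal $W_t-sD_t$ if $s\le0$, and both vanish if $s\ge1$. For a fixed $\boldsymbol\lambda$ with $\mathbf M^\top\boldsymbol\lambda$ integral, system (4) can therefore be satisfied by some $\mathbf v,\mathbf w$ exactly when

$$f_0(\mathbf x)+L(\boldsymbol\lambda,\mathbf W(\mathbf x))+\mathbf b^\top\mathbf y\le\beta.\tag{9}$$

By Lemma 1, (9) implies (1). This proves (a).

Suppose that $\mathbf M$ is totally equimodular and (1) holds. Then $\boldsymbol\lambda=\boldsymbol\lambda(\mathbf W(\mathbf x))$ satisfies (9), and $\mathbf M^\top\boldsymbol\lambda\in\{-r,\dots,r\}^T$ by Lemmas 1 and 2. Since $\mathbf C$ is integral, integrality of $\mathbf m_t^\top\boldsymbol\lambda$ for $t\in\mathcal B$ implies integrality for all $t$. This proves (b).

For (c), take independent rows $\mathcal R$ having two nonzero maximal minors of different absolute values. Choose $\mathcal B$ to maximize $|\det\mathbf M_{\mathcal R,\mathcal B}|$. If $\mathbf M_{\mathcal R,\mathcal B}^{-1}\mathbf M_{\mathcal R,\cdot}$ were integral, every maximal minor would be an integer multiple of this largest one, which is impossible. So some row $i$ of this matrix has a noninteger entry. The corner $\boldsymbol\xi=\mathbf e_i$ gives $\boldsymbol\lambda\in\mathcal V(\mathcal R,\mathcal B)$ with $\mathbf M^\top\boldsymbol\lambda\notin\mathbb Z^T$.

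Take $\mathbf D,\mathbf l,\mathbf u,\mathbf W$ from Lemma 3. Give atom $t$ two coefficients, with ranges $[0,W_t]$ and $[0,D_t-W_t]$, and let $\mathbf x$ select the first coefficient of each atom. If $\beta-\mathbf b^\top\mathbf y=F(\mathbf W)$, then (1) holds. However, $\boldsymbol\lambda$ is the only multiplier satisfying (9), so (4) is infeasible. □

### B.3. Proof of Corollary 1

The substitution $\lambda_k=\pi_k-\pi_{\mathrm{pa}(k)}$ is invertible. The sets containing $\mathcal A_t$ are $\mathcal P_{k(t)}$ and its ancestors. Hence $t\mapsto k(t)$ is injective and $\mathbf m_t^\top\boldsymbol\lambda=\pi_{k(t)}$. In particular, $r=T\le K$.

In the new coordinates, each equation in (3) either equates two components of $\boldsymbol\pi$ or fixes one component to $0$ or $1$. A system of such equations with a unique solution has a binary solution. Thus every vertex has $\boldsymbol\pi\in\{0,1\}^K$.

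By Lemma 1 and (9), system (4) is exact, and remains so after adding $\boldsymbol\pi\in[0,1]^K$. For $k\in\mathcal K_0$ we then have $\lambda_k=\pi_k\ge0$, so $v_k$ can be set to zero. This is the stated system. □

### B.4. Proof of Theorem 2

Fix $\mathbf 0\le\mathbf W\le\mathbf D$, and let $\boldsymbol\lambda=\boldsymbol\lambda(\mathbf W)$ and $\mathbf s=\mathbf M^\top\boldsymbol\lambda$. By Lemmas 1 and 2, $\mathbf s$ is integral. Let $\boldsymbol\sigma=\mathbf s_{\mathcal B}\bmod2$. We claim that $\boldsymbol\lambda=\boldsymbol\lambda^{\boldsymbol\sigma}$.

Since $\mathbf s=\mathbf C^\top\mathbf s_{\mathcal B}$, we have $W^{\boldsymbol\sigma}_t=0$ when $s_t$ is even and $W^{\boldsymbol\sigma}_t=D_t$ when $s_t$ is odd. By (2),

$$L(\boldsymbol\mu,\mathbf W^{\boldsymbol\sigma})-L(\boldsymbol\mu,\mathbf W)=\sum_{t\in[T]}(W^{\boldsymbol\sigma}_t-W_t)\,\chi(\mathbf m_t^\top\boldsymbol\mu).$$

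Each summand has a local minimum at $\boldsymbol\mu=\boldsymbol\lambda$:

1. If $s_t=0$, its coefficient is $-W_t\le0$, and $\chi$ takes its largest value at $s_t$.
2. If $s_t=1$, its coefficient is $D_t-W_t\ge0$, and $\chi$ takes its smallest value at $s_t$.
3. If $s_t\le-1$ or $s_t\ge2$, then $\chi$ is constant near $s_t$.

Only the first component of $\Psi$ depends on $\mathbf W$. Therefore, for $\boldsymbol\mu$ near $\boldsymbol\lambda$, we have componentwise

$$\Psi(\boldsymbol\mu,\mathbf W)-\Psi(\boldsymbol\lambda,\mathbf W)\le\Psi(\boldsymbol\mu,\mathbf W^{\boldsymbol\sigma})-\Psi(\boldsymbol\lambda,\mathbf W^{\boldsymbol\sigma}).\tag{10}$$

Suppose that $\boldsymbol\lambda^{\boldsymbol\sigma}\ne\boldsymbol\lambda$, and take $\boldsymbol\mu=\boldsymbol\lambda+\varepsilon(\boldsymbol\lambda^{\boldsymbol\sigma}-\boldsymbol\lambda)$ for small $\varepsilon>0$. Every component of $\Psi$ is convex in its first argument. The right-hand side of (10) is thus componentwise at most

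$$\varepsilon\big[\Psi(\boldsymbol\lambda^{\boldsymbol\sigma},\mathbf W^{\boldsymbol\sigma})-\Psi(\boldsymbol\lambda,\mathbf W^{\boldsymbol\sigma})\big],$$

which is lexicographically negative. So is the left-hand side of (10), contradicting the definition of $\boldsymbol\lambda(\mathbf W)$. This proves the claim.

Equation (5) now follows from Lemma 1. Each term in its minimum is affine in $\mathbf x$. The robust feasible region is therefore the union of $2^r$ nominal feasible regions, and optimizing over each of them solves the robust problem. □

## Appendix C: Proofs for Arbitrary Families

### C.1. Proof of Theorem 3

Let $\Delta$ be the largest absolute value of a subdeterminant of $\mathbf M$, or any integer upper bound on it not exceeding $\lceil K^{K/2}\rceil$. Hadamard's inequality shows that $\lceil K^{K/2}\rceil$ is such a bound. Introduce integer variables $q\in[\Delta]$ and $\boldsymbol\mu\in\{-K\Delta,\dots,K\Delta\}^K$, and continuous variables $\mathbf v,\mathbf w\ge\mathbf 0$ and $\theta\in[0,\mathbf 1^\top\mathbf D]$. Impose

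$$\begin{aligned}
&f_0(\mathbf x)+\theta+\mathbf b^\top\mathbf y\le\beta,\\
&q\theta\ge\mathbf u^\top\boldsymbol\mu+(\mathbf u-\mathbf l)^\top\mathbf v+\mathbf 1^\top\mathbf w,\qquad\mathbf v\ge-\boldsymbol\mu,\\
&w_t\ge(q-\mathbf m_t^\top\boldsymbol\mu)W_t(\mathbf x),\qquad w_t\ge qW_t(\mathbf x)-D_t\mathbf m_t^\top\boldsymbol\mu,\qquad t\in[T].
\end{aligned}$$

By (2), the last two lines can be satisfied exactly when $\theta\ge L(\boldsymbol\mu/q,\mathbf W(\mathbf x))$. The system therefore implies (1).

Conversely, suppose that (1) holds. Set $\theta=F(\mathbf W(\mathbf x))$ and $\boldsymbol\lambda=\boldsymbol\lambda(\mathbf W(\mathbf x))$. Take $q=|\det\mathbf M_{\mathcal R,\mathcal B'}|$ from (8), or $q=1$ if $\boldsymbol\lambda=\mathbf 0$. Each entry of $\boldsymbol\mu=q\boldsymbol\lambda$ is a signed sum of at most $K$ cofactors, so it is an integer of absolute value at most $K\Delta$. The system is thus exact.

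Write $q$ and each $\mu_k+K\Delta$ in binary, using $O(K\log(2K\Delta))=O(K^2\log2K)$ bits in total. Every nonlinear term is now the product of a bit with one of the $T+1$ bounded quantities $\theta,W_1(\mathbf x),\dots,W_T(\mathbf x)$. Each product is represented exactly by one continuous variable and four inequalities (McCormick 1976). This gives the stated size. □

### C.2. Vertices in the Cube

**LEMMA 4.** *Let $\mathcal R$ be a row basis and $\mathcal B$ a column basis of $\mathbf M$, and let $\mathcal V=\mathcal V(\mathcal R,\mathcal B)$.*

*(a) The vectors $(\chi(\mathbf m_t^\top\boldsymbol\lambda))_{t\in[T]}$, $\boldsymbol\lambda\in\mathcal V$, span $\mathbb R^T$.*

*(b) If $\mathbf M$ contains all unit columns and is not totally unimodular, then $|\mathcal V|>2^K$ for some $\mathcal B$.*

*(c) If $\mathbf M$ contains all nonzero binary columns, then $|\mathcal V|\ge2^{3\lfloor K/6\rfloor^2}$ for some $\mathcal B$.*

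*Proof* We have $\mathbf m_t=\sum_{i\in\mathcal B}c_{it}\mathbf m_i$. All columns of $\mathbf M$ are nonnegative and nonzero, so each $\mathbf c_t$ has a positive entry.

(a) Suppose that $\sum_t\alpha_t\chi(\mathbf c_t^\top\boldsymbol\xi)$ vanishes at all points corresponding to $\mathcal V$. It is affine on each polytope of the subdivision, so it vanishes on the whole cube.

Let $t\notin\mathcal B$. A binary vector is not a convex combination of other binary vectors. Hence we cannot have both $\mathbf c_t\ge\mathbf 0$ and $\mathbf 1^\top\mathbf c_t\le1$. It follows that at least one of the hyperplanes $\mathbf c_t^\top\boldsymbol\xi=0$ and $\mathbf c_t^\top\boldsymbol\xi=1$ meets the interior of the cube. Distinct nonzero binary vectors are not parallel, so no other column defines that hyperplane. At a generic point of it inside the cube, $\chi(\mathbf c_t^\top\boldsymbol\xi)$ is the only nondifferentiable function in the sum. Thus $\alpha_t=0$.

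What remains is $\sum_{i\in\mathcal B}\alpha_i(1-\xi_i)=0$ on the cube, which gives $\boldsymbol\alpha=\mathbf 0$.

(b) A minor of absolute value at least two extends by unit columns to a basis with the same absolute determinant. Any two column bases are joined by single exchanges. Starting from the identity, we find a basis $\mathcal B$ of determinant $\pm1$ that is one exchange away from a basis of absolute determinant at least two. By Cramer's rule, some $\mathbf c_t$ is integral and has an entry with $|c_{it}|\ge2$.

If some $c_{jt}\ge2$, take $\boldsymbol\xi=\mathbf e_j/c_{jt}$. Otherwise, $c_{it}\le-2$ and some $c_{jt}=1$, and we take $\boldsymbol\xi=\mathbf e_j+\mathbf e_i/|c_{it}|$. In either case, a hyperplane of the subdivision crosses an edge of the cube at $\boldsymbol\xi$. This gives a member of $\mathcal V$ in addition to the $2^K$ corners.

(c) Let $\mathcal B$ consist of the unit columns, so that $\boldsymbol\xi=\boldsymbol\lambda$, and let $k_0=\lfloor K/6\rfloor$. Label $3k_0$ coordinates as $\lambda_{i,j}$, with $i\in[k_0]$ and $j\in[3]$. Impose

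$$\sum_{i'<i}\lambda_{i',1}+\lambda_{i,j}+\lambda_{i,j'}=1,\qquad i\in[k_0],\quad1\le j<j'\le3 .$$

By induction on $i$, these equations force $\lambda_{i,j}=2^{-i}$. For each remaining coordinate $k$, choose $\mathcal I_k\subseteq[k_0]$ and impose

$$\lambda_k+\sum_{i\in\mathcal I_k}\lambda_{i,1}=1.$$

All these equations occur in (3), and they have a unique solution, which lies in $[0,1]^K$. Different choices of the sets $\mathcal I_k$ give different solutions. Hence $|\mathcal V|\ge2^{k_0(K-3k_0)}\ge2^{3k_0^2}$. □

### C.3. A Rounding Lemma

An RC need only be correct at integer $\mathbf x$, whereas the midpoint argument produces fractional points. The next lemma lets us pass from one to the other. For a finite set $\mathcal G$ of affine functions, the *pattern* of a point $\mathbf x$ is $\{g\in\mathcal G\mid g(\mathbf x)\le0\}$.

**LEMMA 5.** *For positive integers $H,I$ and $\varepsilon\in(0,1/2)$, there is a constant $J$ with the following property. For any $n$ and any set $\mathcal G$ of at most $H$ affine functions on $\mathbb R^n$, there are $\mathcal J\subseteq[n]$ with $|\mathcal J|\le J$ and $\bar{\mathbf x}\in\{0,1\}^{\mathcal J}$ such that the following holds.*

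*For every set $\Xi\subseteq[\varepsilon,1-\varepsilon]^n$ of at most $I$ points, there is a common shift $\boldsymbol\theta\in[-\varepsilon,\varepsilon]^n$ with this property. Let $\boldsymbol\xi\in\Xi$, and let $\hat{\boldsymbol\xi}$ equal $\bar{\mathbf x}$ on $\mathcal J$ and $\boldsymbol\xi+\boldsymbol\theta$ elsewhere. Then every random vector $\mathbf X\in[0,1]^n$ with independent coordinates and mean $\hat{\boldsymbol\xi}$ has the pattern of $\hat{\boldsymbol\xi}$ with probability at least $3/4$.*

*Proof* Put $\gamma=\varepsilon/(2IH^2)$, $d=\lceil H/\gamma^2\rceil$, and $J=H^2d+Hd$. We fix coordinates in two stages. The *weight* of a function is the $\ell_1$ norm of its coefficients on the free coordinates. A function $g$ is *settled* if the truth value of $g\le0$ is constant as the free coordinates range over $[0,1]$.

*Stage 1.* Suppose that at most $Hd$ free coordinates carry at least half the weight of an unsettled $g$. Let their weight be $S_1$, let the remaining weight be $S_2\le S_1$, and let $g_{\min}$ be the minimum of $g$ on the current subcube. Fixing these coordinates to minimize $g$ gives $g\le g_{\min}+S_2$. Fixing them to maximize $g$ gives $g\ge g_{\min}+S_1$. The first choice settles $g$ if $g_{\min}+S_2\le0$, and the second does so otherwise.

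Repeat this while possible. Settled functions stay settled, so at most $H^2d$ coordinates are fixed. Call the functions that are still unsettled *active*, and let $S_g>0$ be their current weights. Any $Hd$ free coordinates carry less than $S_g/2$ of the weight of an active $g$.

*Stage 2.* For each active $g$, mark the $d$ free coordinates with the largest absolute coefficients. Fix all marked coordinates to zero. This fixes at most $Hd$ further coordinates and completes the definition of $\mathcal J$ and $\bar{\mathbf x}$.

Let $\boldsymbol\omega_g$ be the coefficient vector of an active $g$, with the entries in $\mathcal J$ replaced by zero. Then $\|\boldsymbol\omega_g\|_1>S_g/2$ and $\|\boldsymbol\omega_g\|_\infty\le S_g/(2d)$. Hence

$$\|\boldsymbol\omega_g\|_2^2\le\|\boldsymbol\omega_g\|_1^2/d.\tag{11}$$

*The shift.* Given $\Xi$, let $\boldsymbol\theta=\sum_{g\text{ active}}t_g\,\mathrm{sign}(\boldsymbol\omega_g)$, where the $t_g$ are independent and uniform on $[-\varepsilon/H,\varepsilon/H]$. As a function of $t_g$, the value $g(\hat{\boldsymbol\xi})$ is affine with slope $\|\boldsymbol\omega_g\|_1$. Therefore

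$$\mathbb P\big(|g(\hat{\boldsymbol\xi})|\le\gamma\|\boldsymbol\omega_g\|_1\big)\le\frac{\gamma H}{\varepsilon}=\frac1{2IH}.$$

By a union bound, we can fix $\boldsymbol\theta$ such that $|g(\hat{\boldsymbol\xi})|>\gamma\|\boldsymbol\omega_g\|_1$ for all active $g$ and all $\boldsymbol\xi\in\Xi$.

*The rounding.* The vector $\mathbf X$ equals $\bar{\mathbf x}$ on $\mathcal J$ almost surely, so the functions settled in Stage 1 cause no change of pattern. For active $g$, (11) gives $\mathrm{Var}\,g(\mathbf X)\le\|\boldsymbol\omega_g\|_1^2/(4d)$. By Chebyshev's inequality, $g(\mathbf X)$ and $g(\hat{\boldsymbol\xi})$ differ in sign with probability at most $1/(4d\gamma^2)\le1/(4H)$. A union bound completes the proof. □

### C.4. Proof of Theorem 4

*The instances.* Choose a row basis $\mathcal R$ and a column basis $\mathcal B$. Let $\mathcal V=\mathcal V(\mathcal R,\mathcal B)$ and $\nu=|\mathcal V|\ge2^r$. The two stronger bounds on $\nu$ follow by choosing $\mathcal B$ as in Lemma 4.

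Take $\mathbf D,\mathbf l,\mathbf u$ from Lemma 3, and let $L$ and $F$ refer to these data. Instance $N$ has $N$ coefficients with range $[0,D_t]$ in atom $t$, no other coefficients, and aggregate bounds $N\mathbf l$ and $N\mathbf u$. Let $\rho_t(\mathbf x)$ be the average of $\mathbf x$ over atom $t$. Scaling (7) shows that, for binary $\mathbf x$,

$$f(\mathbf x)=N\,G(\boldsymbol\rho(\mathbf x)),\qquad\text{where }G(\boldsymbol\rho)=F(D_1\rho_1,\dots,D_T\rho_T).$$

*Constants independent of $N$.* On $[0,1]^T$, the function $G$ is the minimum of the finitely many affine functions $G_{\boldsymbol\lambda}(\boldsymbol\rho)=L(\boldsymbol\lambda,(D_t\rho_t)_t)$ indexed by vertices. By Lemma 3, each $\boldsymbol\lambda\in\mathcal V$ is the only minimizer at some $\boldsymbol\rho^{\boldsymbol\lambda}\in(0,1)^T$. Choose $\eta>0$ such that the closed $\ell_\infty$ ball of radius $\eta$ around each $\boldsymbol\rho^{\boldsymbol\lambda}$ lies in $(0,1)^T$ and $G=G_{\boldsymbol\lambda}$ on it. For sufficiently small $\kappa>0$, the following two properties hold.

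First, for distinct $\boldsymbol\lambda,\boldsymbol\mu\in\mathcal V$,

$$G\Big(\frac{\boldsymbol\rho^{\boldsymbol\lambda}+\boldsymbol\rho^{\boldsymbol\mu}}2\Big)\ge\frac{G(\boldsymbol\rho^{\boldsymbol\lambda})+G(\boldsymbol\rho^{\boldsymbol\mu})}2+2\kappa.\tag{12}$$

Indeed, if the midpoint gap were zero, the concave function $G$ would be affine on the segment. It would then equal $G_{\boldsymbol\lambda}$ along the whole segment, contradicting uniqueness of the minimizer at $\boldsymbol\rho^{\boldsymbol\mu}$.

Second, for every $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_\infty=\eta$, there are $\boldsymbol\lambda\in\mathcal V$ and a choice of sign such that

$$G(\boldsymbol\rho^{\boldsymbol\lambda}\pm\boldsymbol\alpha)\ge G(\boldsymbol\rho^{\boldsymbol\lambda})+2\kappa.\tag{13}$$

This follows by compactness, since the gradients $\nabla G_{\boldsymbol\lambda}=(D_t\chi(\mathbf m_t^\top\boldsymbol\lambda))_t$, $\boldsymbol\lambda\in\mathcal V$, span $\mathbb R^T$ by Lemma 4(a).

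Choose $\varepsilon\in(0,1/2)$ such that all the balls lie in $[\varepsilon,1-\varepsilon]^T$, and such that $G$ changes by less than $\kappa$ between points at $\ell_\infty$ distance at most $3\varepsilon$.

*Passing to fractional points.* Let $\tau_{\boldsymbol\lambda}=N(G(\boldsymbol\rho^{\boldsymbol\lambda})+\kappa)$. Call the numbers $(\tau_{\boldsymbol\lambda}+\tau_{\boldsymbol\mu})/2$, for $\boldsymbol\lambda,\boldsymbol\mu\in\mathcal V$ possibly equal, the *thresholds*. Given a compact RC, call $(\mathbf x,\tau)$ *accepted* if (6) is feasible, where $\mathbf x$ may now be fractional.

For fixed $\tau$ and $\boldsymbol\zeta$, eliminating $\mathbf v$ by Farkas' lemma gives one inequality in $\mathbf x$ per extreme ray of $\{\boldsymbol\omega\ge\mathbf 0\mid\mathbf Q^\top\boldsymbol\omega=\mathbf 0\}$. These rays have distinct supports, so there are at most $2^\Gamma$ of them. Acceptance at every threshold is thus determined by the pattern of $\mathbf x$ with respect to at most

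$$H=\nu^2\,2^\Gamma(2\Gamma+1)^p$$

affine functions. Apply Lemma 5 to them with $I=\nu^2+1$. It gives a set $\mathcal J$ whose size is bounded independently of $N$.

The *test points* are all points $(\boldsymbol\rho^{\boldsymbol\lambda}+\boldsymbol\rho^{\boldsymbol\mu})/2$, together with one further point of the balls, which may depend on $\mathcal J$ and is chosen in part (b). Lift each test point $\boldsymbol\rho$ to the vector that equals $\rho_t$ throughout atom $t$. Let $\hat{\mathbf x}(\boldsymbol\rho)$ be the modified vector supplied by Lemma 5. The shift is common to all test points, so $\hat{\mathbf x}(\boldsymbol\rho)$ is affine in $\boldsymbol\rho$.

For large $N$, the atom averages of $\hat{\mathbf x}(\boldsymbol\rho)$ are within $2\varepsilon$ of $\boldsymbol\rho$. Round its coordinates independently to $\{0,1\}$, preserving their means. By Chebyshev's inequality, some atom average changes by more than $\varepsilon$ with probability at most $T/(4N\varepsilon^2)$. For large $N$, there is therefore a binary $\mathbf x$ with the pattern of $\hat{\mathbf x}(\boldsymbol\rho)$ and with $|f(\mathbf x)-NG(\boldsymbol\rho)|<N\kappa$. The RC is exact at $\mathbf x$. Hence, for each test point and each threshold,

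$$\begin{aligned}
G(\boldsymbol\rho)\le\tau/N-\kappa\ &\Longrightarrow\ (\hat{\mathbf x}(\boldsymbol\rho),\tau)\text{ is accepted},\\
G(\boldsymbol\rho)\ge\tau/N+\kappa\ &\Longrightarrow\ (\hat{\mathbf x}(\boldsymbol\rho),\tau)\text{ is not accepted}.
\end{aligned}\tag{14}$$

In particular, the $\nu$ pairs $(\hat{\mathbf x}(\boldsymbol\rho^{\boldsymbol\lambda}),\tau_{\boldsymbol\lambda})$ are accepted. By (12), no midpoint of two distinct such pairs is accepted.

*Part (a).* Choose a solution of (6) for each of the $\nu$ pairs. If $2^p<\nu$, two of these solutions have integer vectors $\boldsymbol\zeta$ that are congruent modulo two. Their average also solves (6). A midpoint is then accepted, a contradiction.

*Part (b).* Suppose that fewer than $T$ inequalities contain $\mathbf x$, so that $\operatorname{rank}\mathbf E<T$. Let $\mathbf 1_t$ be the indicator vector of $\mathcal A_t\setminus\mathcal J$. There is $\boldsymbol\alpha$ with $\|\boldsymbol\alpha\|_\infty=\eta$ and $\mathbf E\sum_t\alpha_t\mathbf 1_t=\mathbf 0$. Choose the further test point to be $\boldsymbol\rho^*=\boldsymbol\rho^{\boldsymbol\lambda}\pm\boldsymbol\alpha$ from (13). Then

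$$\mathbf E\hat{\mathbf x}(\boldsymbol\rho^*)=\mathbf E\hat{\mathbf x}(\boldsymbol\rho^{\boldsymbol\lambda}),$$

so $(\hat{\mathbf x}(\boldsymbol\rho^*),\tau_{\boldsymbol\lambda})$ is accepted. This contradicts (13) and (14).

*Part (c).* Suppose that $f=\min_i g_i$ on $\{0,1\}^n$, with fewer than $\nu$ affine functions $g_i$. Now call $(\mathbf x,\tau)$ accepted if $g_i(\mathbf x)\le\tau$ for some $i$. Acceptance at the thresholds is determined by at most $\nu^3$ affine functions, so (14) holds as before for large $N$. Two of the $\nu$ accepted pairs use the same $g_i$. Their midpoint is accepted, again a contradiction. □

### C.5. Proof of Theorem 5

For $\mathcal U_n$, the equation $\mathbf 1^\top\mathbf a=0$ gives $f(\mathbf x)\le\|\mathbf x-\mathbf 1\|_1$. If $\mathbf x\in\{0,2\}^n$ has $k$ entries equal to $2$, then $f(\mathbf x)=2\min\{k,n-k\}$.

Suppose that a compact RC exists, and fix $\tau=n/2$. As in Appendix C.4, acceptance of $(2\mathbf X,\tau)$ depends only on the pattern of $\mathbf X$ with respect to a bounded number of affine functions. Apply Lemma 5 with $\varepsilon=1/20$ and the single point $\boldsymbol\xi=\mathbf 1/2$. We consider two random vectors with independent coordinates and mean $\hat{\boldsymbol\xi}$.

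The first, $\mathbf X'$, is binary. For large $n$, Chebyshev's inequality shows that its proportion of ones lies in $[0.35,0.65]$ with probability greater than $1/2$. In that event, $f(2\mathbf X')\ge0.7n>\tau$.

The second, $\mathbf X''$, equals $\bar{\mathbf x}$ on $\mathcal J$. For $j\notin\mathcal J$, its $j$th coordinate equals $1/2$ with probability $1-2|\theta_j|$, and $(1+\mathrm{sign}\,\theta_j)/2$ otherwise. For large $n$,

$$\mathbb E\|2\mathbf X''-\mathbf 1\|_1\le2\varepsilon n+|\mathcal J|\le0.15n.$$

By Markov's inequality, $f(2\mathbf X'')\le\tau$ with probability at least $0.7$.

Each vector has the pattern of $\hat{\boldsymbol\xi}$ with probability at least $3/4$. There are thus two points of $\{0,1,2\}^n$ that the RC either both accepts or both rejects at $\tau$, although exactly one of them satisfies $f\le\tau$. This is a contradiction. □
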